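\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\title{Uniqueness for Blind Polychromatic Ptychography\\ with Arbitrary Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In polychromatic ptychography the detector adds up the diffraction patterns of all wavelengths present in the beam. Reconstruction algorithms return a separate object and a separate probe for each wavelength, although it has not been known whether the data determine them. We answer this question for a finite specimen of arbitrary scattering strength and probes formed by an aperture.

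For known probes, we show that the jump of the intensity across the rim of the bright-field disc is exactly linear in the object and has a stable direct inversion. In the blind case, we prove that the data determine the spectrum, the object and the probe at all wavelengths, up to the trivial ambiguities. The spectrum may be any finite measure, in particular a continuum, and no continuity in the wavelength is required, provided that the aperture is circular with a hard edge and the aberrations are analytic. For finitely many spectral lines, unknown in number and position, no regularity of the pupil is needed. For countably many lines and unrestricted pupils, uniqueness fails.
\end{abstract}

\section{Introduction}\label{sec:Intro}

A ptychographic microscope moves a localized beam, called probe or window, across a specimen and records the far-field intensity at each position. Monochromatic light is costly, since a monochromator discards most of the photons. Without one, the intensities belonging to different wavelengths add up. For a detector at unit distance the measurements are
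\begin{equation}\label{eq:model}
I(x,\xi)=\int\frac1{\lambda^2}\Big|\int_{\R^2}f_\lambda(y)\,g_\lambda(y-x)\,\e^{-2\pi i\xi\cdot y/\lambda}\,\dx y\Big|^2\dx\sigma(\lambda).
\end{equation}
Here $x$ is the scan position, $\xi$ is the point on the detector and $\sigma$ is the spectral measure of the source. Both the object $f_\lambda$ and the window $g_\lambda$ depend on the wavelength $\lambda$. We call the problem blind if $\sigma$, $f_\lambda$ and $g_\lambda$ are all unknown. Solving it means extracting a hyperspectral complex image from one scan with a detector that has no energy resolution.

Algorithms for finitely many spectral lines go back to \cite{Thibault,Batey}. Filbir and Melnyk \cite{Filbir} studied \eqref{eq:model} for finitely many known wavelengths and proved that an alternating gradient method approaches critical points of a regularized loss. This leaves open whether even a perfect fit of the data has to be the true object. The concern is real, as incoherent mixtures at a single wavelength do have non-trivial ambiguities \cite{Li}. Continuous spectra are used in experiments as well \cite{Yao}. Whether the method remains quantitative for a continuum is raised as an open question in \cite{Cipiccia}, see also \cite{Penagos}.

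The uniqueness results known to us concern a single wavelength. Blind recovery in finite dimensions is treated in \cite{Fannjiang,Bendory}, and we refer to \cite{deDios} for recent work on known windows in the continuous model. Partial spatial coherence in holography is considered in \cite{Hohage}, with intensity correlations as data. The numerical monochromatization of \cite{Huijts} handles a continuum, but requires a known spectrum and an object that does not depend on $\lambda$. To our knowledge, no uniqueness theorem is available for \eqref{eq:model} with two or more wavelength-dependent objects.

In this paper, we consider a finite specimen surrounded by free space and windows formed by a distant aperture. The standard examples are the Airy window and its aberrated versions. Our main result, Theorem~\ref{thm:main}, states that for a circular aperture with analytic aberrations the blind problem is uniquely solvable, up to trivial ambiguities, for \emph{every} spectral measure. It needs no genericity, no weak-object approximation and no relation between the objects at different wavelengths. Theorem~\ref{thm:lines} gives uniqueness for finitely many unknown lines without any regularity of the pupil. Theorem~\ref{thm:counter} shows that the restrictions on the pupil and on the number of lines cannot both be dropped. For known windows, Theorem~\ref{thm:nonblind} provides a linear and stable reconstruction.

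Our starting point, the splitting of the intensity into three terms together with the geometry of shifted discs, is familiar from single side-band ptychography \cite{Rodenburg,Pennycook}. There it is applied at one wavelength, with the quadratic term neglected. The same geometry has been used to estimate aberrations \cite{Yang}. Combining a reference wave with the analyticity of the scattered wave is an idea known from near-field imaging \cite{Maretzke}, and reductions to Abel and Volterra equations are classical in tomography \cite{Cormack}. The new observation is that the edge of the aperture orders the wavelengths, so that $\lambda$ becomes the time variable of a nonlinear Volterra equation. An expansion at one point of the edge, with a scaling adapted to its curvature, turns this equation into a triangular sequence of linear ones.

Section~\ref{sec:Pre} collects tools on Volterra equations, functional equations and supports. In Section~\ref{sec:PP} we decompose the measurements, and then treat the non-blind and the blind problem. Section~\ref{sec:Ex} contains the counterexample, and Section~\ref{sec:Con} discusses the scope of the results.

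\section{Preliminaries}\label{sec:Pre}

We write $\hat\phi(u)=\int\phi(y)\e^{-2\pi iu\cdot y}\dx y$ and $(\phi\otimes\psi)(y,y')=\phi(y)\psi(y')$. The closed unit disc is $\D$, and $e_2=(0,1)$. Numbers $0<a<b<\infty$ are fixed throughout. We often use that a non-zero entire function on $\C^n$ vanishes only on a null subset of $\R^n$.

\subsection{Volterra equations with a measure}

Let $H$ be a separable Hilbert space. A kernel is a bounded measurable $H$-valued function of $(\tau,\lambda)$, defined for $a'\le\lambda\le\tau<b'$, where $[a',b')$ is a bounded interval.

\begin{lemma}\label{lem:volterra}
Let $\omega$ be a finite positive measure on $[a',b')$. Let $k$ be a kernel which, for $\omega$-a.e.\ $\lambda$, is $C^1$ in $\tau$ and satisfies $\|\partial_\tau k(\tau,\lambda)\|\le C\|k(\lambda,\lambda)\|$ with a fixed constant $C$. If
\[
\int_{[a',\tau]}k(\tau,\lambda)\,\dx\omega(\lambda)=0\quad\text{for Lebesgue-a.e. }\tau,
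\]
then $k(\lambda,\lambda)=0$ for $\omega$-a.e.\ $\lambda$.
\end{lemma}
\begin{proof}
Inserting $k(\tau,\lambda)=k(\lambda,\lambda)+\int_\lambda^\tau\partial_tk(t,\lambda)\dx t$ gives
\[
\int_{[a',\tau]}k(\lambda,\lambda)\,\dx\omega(\lambda)=-\int_{a'}^\tau\int_{[a',t]}\partial_tk(t,\lambda)\,\dx\omega(\lambda)\,\dx t .
\]
Both sides are right-continuous, so this holds for all $\tau$. They are therefore distribution functions of the same $H$-valued measure. Taking total variations, we see that $E(\tau)=\int_{[a',\tau]}\|k(\lambda,\lambda)\|\dx\omega$ satisfies $E(\tau)\le C\int_{a'}^\tau E(t)\dx t$. Gronwall's inequality yields $E=0$.
\end{proof}

\begin{corollary}\label{cor:abel}
Let $\nu$ be a finite signed measure on $[a',b')$. Let $h$ be a kernel with three bounded continuous derivatives in $\tau$ and $\inf_\lambda\|h(\lambda,\lambda)\|>0$. If $\int_{[a',\tau]}(\tau-\lambda)^{3/2}h(\tau,\lambda)\dx\nu(\lambda)=0$ for all $\tau$, then $\nu=0$.
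\end{corollary}
\begin{proof}
Multiplying by $(t-\tau)^{-1/2}$ and integrating over $\tau\in(a',t)$, we get $\int_{[a',t]}(t-\lambda)^2h_1(t,\lambda)\dx\nu=0$, where
\[
h_1(t,\lambda)=\int_0^1\theta^{3/2}(1-\theta)^{-1/2}h\big(\lambda+\theta(t-\lambda),\lambda\big)\,\dx\theta .
\]
The function $(t-\lambda)^2h_1$ and its first derivative vanish at $t=\lambda$. Two differentiations thus give $\int_{[a',t]}k(t,\lambda)\dx\nu=0$ for a.e.\ $t$, with $k=\partial_t^2[(t-\lambda)^2h_1]$. Here $\partial_tk$ is bounded and $k(\lambda,\lambda)=\frac{3\pi}4h(\lambda,\lambda)$. Now apply Lemma~\ref{lem:volterra} to $\omega=|\nu|$ and the kernel $k\,\dx\nu/\dx|\nu|$.
\end{proof}

\subsection{Two functional equations}

\begin{lemma}\label{lem:exp}
Let $Q,\tilde Q$ be non-zero entire functions on $\C^2$. Suppose that, for some functions $\phi,\psi$, we have $\tilde Q(\xi-\zeta)=\phi(\zeta)\psi(\xi)Q(\xi-\zeta)$ for all $(\zeta,\xi)$ in a set $E\subset\R^4$ of positive measure. Then $\tilde Q(v)=\alpha\e^{\beta\cdot v}Q(v)$ with $\alpha\in\C\setminus\{0\}$ and $\beta\in\C^2$.
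\end{lemma}
\begin{proof}
We may assume that $E$ is bounded and that $(Q\tilde Q)(\xi-\zeta)\ne0$ on $E$. The function $F(\zeta,\zeta')=\int1_E(\zeta,\xi)1_E(\zeta',\xi)\dx\xi$ has positive integral. Hence the quadruples with $\{\zeta,\zeta'\}\times\{\xi,\xi'\}\subset E$ form a set of measure $\int F^2>0$. On this set $R=\tilde Q/Q$ satisfies
\[
R(\xi-\zeta)R(\xi'-\zeta')=R(\xi-\zeta')R(\xi'-\zeta).
\]
After clearing denominators this is an identity between entire functions, so it holds everywhere. Choose $v_0$ with $(Q\tilde Q)(v_0)\neq0$. Then $R(v_0+v+w)R(v_0)=R(v_0+v)R(v_0+w)$ for small $v,w$. Thus $\nabla R/R$ is constant near $v_0$, and the identity theorem gives the claim.
\end{proof}

The second equation concerns polynomials in $s\in\R$ and $u,v\in\R^2$. We give $s,u_1,v_1$ the \emph{weight} one and $u_2,v_2$ the weight two. A polynomial has weight $n$ if all of its monomials do. The norm of a polynomial is the Euclidean norm of its coefficients. We put $\gamma(s)=(s,s^2/2)$.

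\begin{lemma}\label{lem:poly}
Let $0\le m<n$. Let $r,Q,d$ be complex polynomials on $\R^2$ of weights $n$, $m$ and $n-m$, with $\im\nabla d(0)=0$. For $a\le\lambda\le\tau\le b$ define a polynomial in $(s,u)$ by
\begin{equation}\label{eq:kernel}
k(\tau,\lambda)=r(u)+Q(u)\big[d(\gamma(s)+(\tau-\lambda)u)+\bar d(\gamma(s)+\tau u)\big].
\end{equation}
Then, with $C$ depending only on $n,a,b$,
\[
\|r\|+\|Q\|\,\|d\|+\|\partial_\tau k(\tau,\lambda)\|\le C\,\|k(\lambda,\lambda)\| .
\]
\end{lemma}
\begin{proof}
Consider the real-linear map $(Ld)(s,v)=d(\gamma(s))+\bar d(\gamma(s)+v)-\bar d(v)$. Suppose that $Ld=0$. Differentiation in $v$ and $s$ shows that the Hessian of $d$, at any point, annihilates all vectors $\gamma'(s)=(1,s)$. So $d$ is affine. Since $d(0)=0$ and $\im\nabla d(0)=0$, it is linear and real. Then $0=Ld=2d(\gamma(s))$ forces $d=0$. Thus $L$ is injective on the finite-dimensional space of admissible $d$, and $\|d\|\le C\|Ld\|$.

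Next, we have
\[
k(\lambda,\lambda)(s,u)-k(\lambda,\lambda)(0,u)=Q(u)\,(Ld)(s,\lambda u).
\]
Polynomials of bounded degree satisfy $\|F\|\|G\|\le C\|FG\|$, by compactness of the unit sphere and the absence of zero divisors. Hence $\|Q\|\|d\|\le C\|k(\lambda,\lambda)\|$. Finally, \eqref{eq:kernel} shows that both $\|k(\lambda,\lambda)-r\|$ and $\|\partial_\tau k\|$ are at most $C\|Q\|\|d\|$.
\end{proof}

\subsection{Supports}

For a non-zero compactly supported $\phi\in L^2(\R^2)$, let $h^+(\phi)$ and $h^-(\phi)$ be the maximum and the minimum of the first coordinate on the essential support of $\phi$. We need two facts.
\begin{itemize}
\item[(S1)] Functions with pairwise distinct values of $h^+$ are linearly independent. The same holds for $h^-$ and for $\max\{|u|:u\in\supp\phi\}$.
\item[(S2)] The maximum of $|u|$ on the support of $u\mapsto\int\phi(v+u)\overline{\phi(v)}\dx v$ equals $\diam\supp\phi$.
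\end{itemize}
The first is elementary. The second follows from the Titchmarsh--Lions theorem \cite[Theorem 4.3.3]{Hormander}: for compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports.

\section{Polychromatic Ptychography}\label{sec:PP}

\subsection{Decomposition of the measurements}

We describe the object by its contrast $q_\lambda$ and the window by its pupil function $P_\lambda$,
\begin{equation}\label{eq:fg}
f_\lambda=1+q_\lambda,\qquad g_\lambda(y)=\frac1\lambda\int P_\lambda(\zeta)\,\e^{2\pi i\zeta\cdot y/\lambda}\,\dx\zeta .
\end{equation}
The Airy window corresponds to $P_\lambda=1_\D$.

\begin{definition}
A configuration $(\sigma,q,P)$ consists of a finite positive Borel measure $\sigma$ on $(a,b)$ and complex Borel functions $q_\lambda(y)$, $P_\lambda(\zeta)$ on $[a,b]\times\R^2$, which are bounded and vanish outside a bounded set. Two configurations are equivalent if there are measurable $c_\lambda\in\C\setminus\{0\}$ and $t_\lambda\in\R^2$ such that $\dx\sigma=|c_\lambda|^2\dx\tilde\sigma$ and
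\[
\tilde f_\lambda=f_\lambda(\cdot-t_\lambda),\qquad\tilde g_\lambda=c_\lambda\,g_\lambda(\cdot-t_\lambda)\qquad\text{for $\sigma$-a.e. }\lambda .
\]
\end{definition}

The last relation means $\tilde P_\lambda(\zeta)=c_\lambda\e^{-2\pi it_\lambda\cdot\zeta/\lambda}P_\lambda(\zeta)$. Equivalent configurations produce the same measurements, so these ambiguities are unavoidable. They leave the power spectrum $\|g_\lambda\|_2^2\,\dx\sigma$ unchanged.

Inserting \eqref{eq:fg} into \eqref{eq:model} gives $I(x,\xi)=\int|P_\lambda(\xi)+S_\lambda(x,\xi)|^2\dx\sigma$, which we take as the pointwise definition of $I$. The scattered wave is
\begin{align}
S_\lambda(x,\xi)&=\int\hat q_\lambda(u)\,P_\lambda(\xi-\lambda u)\,\e^{2\pi iu\cdot x}\,\dx u\label{eq:S1}\\
&=\lambda\,\e^{2\pi i\xi\cdot x/\lambda}\int q_\lambda(\lambda y)\,g_\lambda(\lambda y-x)\,\e^{-2\pi i\xi\cdot y}\,\dx y .\label{eq:S2}
\end{align}
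Expanding the square, we obtain $I=I_0+I_1+I_2$ with
\[
I_0=\int|P_\lambda(\xi)|^2\dx\sigma,\qquad I_1=2\re\int B(u,\xi)\,\e^{2\pi iu\cdot x}\dx u,\qquad I_2=\int|S_\lambda|^2\dx\sigma,
\]
where
\begin{equation}\label{eq:B}
B(u,\xi)=\int\hat q_\lambda(u)\,P_\lambda(\xi-\lambda u)\,\overline{P_\lambda(\xi)}\,\dx\sigma(\lambda).
\end{equation}

Suppose that all pupils under consideration vanish for $|\zeta|>R$. We call a set $X$ of scan positions \emph{admissible} if it is open and non-empty, or if it is a raster $h\mathbb Z^2$ with $0<h\le a/(4R)$. Two configurations have the \emph{same data on} $X\times Y$ if $I(\cdot,\xi)=\tilde I(\cdot,\xi)$ on $X$ for a.e.\ $\xi\in Y$.

\begin{lemma}\label{lem:split}
Let $X$ be admissible. Let $Y\subset\R^2$ be open and contain a non-empty open set on which all pupils of two configurations vanish. If these have the same data on $X\times Y$, then $I_2=\tilde I_2$ on $\R^4$ and
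\begin{equation}\label{eq:linear}
(B-\tilde B)(u,\xi)+\overline{(B-\tilde B)(-u,\xi)}=0\quad\text{for a.e. }(u,\xi)\in\R^2\times Y .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:S1}, the function $(I_1+I_2)(\cdot,\xi)$ has a bounded Fourier transform supported in $|u|\le2R/a$. In particular, it is real analytic and tends to zero at infinity. So the values of $I(\cdot,\xi)$ on $X$ determine it on $\R^2$. For open $X$ this is the identity theorem. For a raster, the limit at infinity gives $I_0(\xi)$ and the sampling theorem gives the rest. Hence $I_0=\tilde I_0$ and $I_1+I_2=\tilde I_1+\tilde I_2$ for all $x$ and a.e.\ $\xi\in Y$.

By \eqref{eq:S2}, $I_2(x,\cdot)$ extends to an entire function. It agrees with $\tilde I_2(x,\cdot)$ on the open subset of $Y$ where the pupils vanish, and hence everywhere. Thus $I_1=\tilde I_1$ for a.e.\ $\xi\in Y$, and the Fourier transform in $x$ gives \eqref{eq:linear}.
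\end{proof}

\subsection{Non-blind problem}

Let $P_\lambda=1_\D\,p_\lambda$ be known, where $p\in C^1([a,b]\times\D)$ has no zero on $[a,b]\times\partial\D$. For $\xi\in\partial\D$ we consider the jump of the intensity across the rim,
\[
J(x,\xi)=\lim_{r\uparrow1}I(x,r\xi)-\lim_{r\downarrow1}I(x,r\xi)-I_0(\xi).
\]
The subtracted term is the jump recorded without the specimen. We shall recover
\[
N(\tau,u)=\int_{(a,\tau]}\hat q_\lambda(u)\,\dx\sigma(\lambda)\quad\text{on}\quad G=\{(\tau,u):a<\tau<b,\ 0<\tau|u|<2\}.
\]
Since $\hat q_\lambda$ is entire, $N$ determines $q_\lambda\dx\sigma$. For $(\tau,u)\in G$ let
\[
\xi(\tau,u)=\tfrac\tau2u+\sqrt{1-\tau^2|u|^2/4}\;\frac{(-u_2,u_1)}{|u|}\in\partial\D .
\]

\begin{theorem}\label{thm:nonblind}
There is a bounded linear operator $\mathcal R:L^2(\R^2\times\partial\D)\to L^2(G,|u|\dx\tau\dx u)$, depending only on $p,a,b$, such that $\mathcal RJ=N$ for every configuration with these pupils. For the Airy window we have $\|\mathcal R\|\le\sqrt2$, and the inversion reads
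\begin{equation}\label{eq:airy}
\int_{(a,\tau]}\hat q_\lambda(u)\,\dx\sigma(\lambda)=\hat J\big(u,\xi(\tau,u)\big),
\end{equation}
where $\hat J$ is the Fourier transform in $x$.
\end{theorem}
\begin{proof}
The term $I_2$ is continuous in $\xi$, while $I_0$ and $I_1$ are continuous on $\D$ and vanish outside. Therefore $J=I_1$ on $\R^2\times\partial\D$. For $\xi=\xi(\tau,u)$ we have
\[
|\xi\pm\lambda u|^2=1+\lambda(\lambda\pm\tau)|u|^2 .
\]
Consequently $B(-u,\xi)=0$, and only $\lambda\le\tau$ contribute to $B(u,\xi)$. With $\kappa_u(\tau,\lambda)=p_\lambda(\xi-\lambda u)\overline{p_\lambda(\xi)}$, integration by parts gives
\[
\hat J(u,\xi(\tau,u))=\kappa_u(\tau,\tau)N(\tau,u)-\int_a^\tau\partial_\lambda\kappa_u(\tau,\lambda)N(\lambda,u)\,\dx\lambda=:\big(V_uN(\cdot,u)\big)(\tau).
\]
Both $\xi$ and $\xi-\tau u$ lie on $\partial\D$, and $|u|<2/a$. So $|\kappa_u(\tau,\tau)|\ge m>0$ and $|\partial_\lambda\kappa_u|\le M$ uniformly. By the Neumann series, $V_u$ is invertible on $L^2(a,\min\{b,2/|u|\})$ with $\|V_u^{-1}\|\le m^{-1}\e^{M(b-a)/m}$.

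The curve $\tau\mapsto\xi(\tau,u)$ is injective and has speed at least $|u|/2$. By Plancherel's theorem, every $E\in L^2(\R^2\times\partial\D)$ satisfies
\[
\int_G|\hat E(u,\xi(\tau,u))|^2\,|u|\,\dx\tau\,\dx u\le2\|E\|_2^2 .
\]
Hence $(\mathcal RE)(\cdot,u)=V_u^{-1}\hat E(u,\xi(\cdot,u))$ has the required properties. For the Airy window, $V_u$ is the identity.
\end{proof}

\begin{remark}
Let $\sigma=\sum_\ell\sigma_\ell\delta_{\lambda_\ell}$, with disjoint intervals $(\lambda_\ell-\Delta,\lambda_\ell+\Delta)\subset(a,b)$, and let $J+E$ be a noisy measurement of the jump. Let $z_\ell(u)$ be the mean of $\mathcal R(J+E)(\cdot,u)$ over the right half of the $\ell$-th interval minus its mean over the left half. The Cauchy--Schwarz inequality gives
\[
\sum_\ell\int_{|u|<2/(\lambda_\ell+\Delta)}|z_\ell(u)-\sigma_\ell\hat q_{\lambda_\ell}(u)|^2\,|u|\,\dx u\le\frac{2\|\mathcal R\|^2}{\Delta}\,\|E\|_2^2 .
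\]
The constant depends neither on the size nor on the strength of the specimen.
\end{remark}

\subsection{Blind problem with finitely many wavelengths}

In the next theorem the pupils may have any shape and need not be continuous anywhere.

\begin{theorem}\label{thm:lines}
Consider two configurations, each with a finitely supported spectrum and with non-zero contrast and pupil at each of its lines. Suppose that they have the same data on $X\times\R^2$, with $X$ admissible.
\begin{itemize}
\item[(a)] The two spectra have the same lines. At each line $\tilde q_\lambda=\alpha_\lambda q_\lambda(\cdot-t_\lambda)$ and $\tilde g_\lambda=c_\lambda g_\lambda(\cdot-t_\lambda)$, with $\alpha_\lambda>0$, $c_\lambda\ne0$ and $t_\lambda\in\R^2$.
\item[(b)] If either $\diam\supp P_\lambda$ or $\diam\supp q_\lambda$ is the same at all lines of $\sigma$, then the configurations are equivalent.
\end{itemize}
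\end{theorem}
The condition in (b) holds when all wavelengths fill the same aperture.

\begin{proof}
We absorb the weights of the lines into the pupils. Let $\Lambda$ be the union of the two sets of lines. If a configuration lacks some $\lambda\in\Lambda$, we give it the zero pupil and any non-zero contrast there. Put $Q_\lambda(v)=\hat q_\lambda(v/\lambda)$ and
\[
D_\lambda(\zeta,\xi)=Q_\lambda(\xi-\zeta)P_\lambda(\zeta)\overline{P_\lambda(\xi)}-\tilde Q_\lambda(\xi-\zeta)\tilde P_\lambda(\zeta)\overline{\tilde P_\lambda(\xi)} .
\]
Equation \eqref{eq:linear} becomes
\begin{equation}\label{eq:sum}
\sum_{\lambda\in\Lambda}\Big[D_\lambda(\xi-\lambda u,\xi)+\overline{D_\lambda(\xi+\lambda u,\xi)}\Big]=0\quad\text{a.e.}
\end{equation}

We claim that there is a finite set $Z\subset\R$ such that, for a.e.\ $\xi$ and all $\lambda\in\Lambda$, either $D_\lambda(\cdot,\xi)=0$ or $h^\pm(D_\lambda(\cdot,\xi))\in Z$. Fix $\lambda$ and suppose first that $\tilde Q_\lambda=\alpha\e^{\beta\cdot v}Q_\lambda$ for some $\alpha,\beta$. Dividing by $Q_\lambda(\xi-\cdot)$, we see that $D_\lambda(\cdot,\xi)$ has the same support as an element of the span of $P_\lambda$ and $\e^{-\beta\cdot\zeta}\tilde P_\lambda$. By (S1), each of $h^\pm$ takes at most two values on this span. If no such $\alpha,\beta$ exist, then by Lemma~\ref{lem:exp} the two terms of $D_\lambda$ are equal and non-zero only on a null set. For a.e.\ $\xi$, the support of $D_\lambda(\cdot,\xi)$ is then $\supp P_\lambda$, $\supp\tilde P_\lambda$, their union, or empty. This proves the claim.

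Now regard the $2|\Lambda|$ terms of \eqref{eq:sum} as functions of $u$. For a non-zero term, $h^+$ equals $(\xi_1-z)/\lambda$ or $(z-\xi_1)/\lambda$, respectively, with $z\in Z$. The slopes $\pm1/\lambda$ are pairwise distinct. Hence two different terms can have the same $h^+$ only for finitely many values of $\xi_1$. By (S1), all terms vanish for a.e.\ $\xi$. That is, $D_\lambda=0$ for every $\lambda\in\Lambda$.

It follows that $P_\lambda$ and $\tilde P_\lambda$ are both non-zero, so the lines coincide. Lemma~\ref{lem:exp} yields $\tilde Q_\lambda=\alpha\e^{\beta\cdot v}Q_\lambda$, and therefore
\[
P_\lambda(\zeta)\overline{P_\lambda(\xi)}=\alpha\,\e^{\beta\cdot(\xi-\zeta)}\tilde P_\lambda(\zeta)\overline{\tilde P_\lambda(\xi)}\quad\text{a.e.}
\]
Exchanging $\zeta$ and $\xi$ and conjugating, we find $\e^{2\re\beta\cdot(\xi-\zeta)}=\bar\alpha/\alpha$ on a set of positive measure. So $\beta=-2\pi it_\lambda/\lambda$ with $t_\lambda\in\R^2$. The displayed identity now gives $\e^{-\beta\cdot\zeta}\tilde P_\lambda=c_\lambda P_\lambda$ and $\alpha=|c_\lambda|^{-2}=:\alpha_\lambda$. This proves (a).

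By \eqref{eq:S1} we have $|\tilde S_\lambda|^2=\alpha_\lambda|S_\lambda|^2$. So $I_2=\tilde I_2$ means $\sum_\lambda(\alpha_\lambda-1)|S_\lambda|^2=0$. By \eqref{eq:S1} and (S2), the Fourier transform of $|S_\lambda(\cdot,\xi)|^2$ extends exactly to the radius $\lambda^{-1}\diam\supp P_\lambda$. Since $g_\lambda$ is entire, \eqref{eq:S2} shows in the same way that the Fourier transform of $|S_\lambda(x,\cdot)|^2$ extends exactly to the radius $\lambda^{-1}\diam\supp q_\lambda$. Under the assumption in (b), one of these families of radii is pairwise distinct. By (S1), all $\alpha_\lambda$ equal one.
\end{proof}

\subsection{Blind problem with arbitrary spectrum}

For a continuum the supports no longer separate the wavelengths, and we use the edge of the aperture. Fix $A=\{\zeta:r_0\le|\zeta|\le1\}$ with $0\le r_0<1$. The case $r_0>0$ describes a central stop.

\begin{definition}
A configuration is regular if
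\begin{itemize}
\item[(R1)] $P_\lambda=1_A\,p_\lambda$, where each $p_\lambda$ is real analytic in a neighbourhood of $A$ and $\sup_\lambda\|p_\lambda\|_{C^j(A)}<\infty$ for every $j$;
\item[(R2)] $\inf_\lambda\min_{|\zeta|=1}|p_\lambda(\zeta)|>0$;
\item[(R3)] $\inf_\lambda\max_{|u|\le1}|\hat q_\lambda(u)|>0$.
\end{itemize}
\end{definition}

Nothing is assumed about $\sigma$, and the dependence on $\lambda$ is merely measurable. Conditions (R1) and (R2) hold if $p_\lambda$ is the exponential of a complex polynomial of bounded degree with bounded coefficients. This covers Zernike aberrations and Gaussian apodization with any chromatic dependence. Condition (R3) says that the specimen is visible at all wavelengths. If $|f_\lambda|\le1$, then $-2\re q_\lambda\ge|q_\lambda|^2$, so $|\hat q_\lambda(0)|\ge\frac12\|q_\lambda\|_2^2$. In this case (R3) follows from $\inf_\lambda\|q_\lambda\|_2>0$.

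We first show that the scattered intensities of different wavelengths are independent.

\begin{lemma}\label{lem:dark}
Assume (R1)--(R3). If a finite signed measure $\nu$ on $(a,b)$ satisfies $\int|S_\lambda|^2\dx\nu(\lambda)=0$ on $\R^4$, then $\nu=0$.
\end{lemma}
\begin{proof}
Suppose that $\nu\ne0$. Put $a'=\inf\supp\nu$ and choose $b'\in(a',b)$ close to $a'$. Let $W(\zeta)=\hat q_\lambda((\xi-\zeta)/\lambda)P_\lambda(\zeta)$, with the parameters $\lambda,\xi$ suppressed. By \eqref{eq:S1}, the Fourier transform of $|S_\lambda(\cdot,\xi)|^2$ at the point $2e_2/\tau$ is
\[
\Phi(\tau,\lambda)(\xi)=\lambda^{-2}\int W(\zeta-re_2)\,\overline{W(\zeta+re_2)}\,\dx\zeta,\qquad r=\lambda/\tau .
\]
We view $\Phi(\tau,\lambda)$ as an element of $H=L^2(\D,\dx\xi)$. It vanishes for $\lambda\ge\tau$. The functions $|S_\lambda(\cdot,\xi)|^2$ are bounded in $L^1$, so Fubini's theorem gives $\int_{[a',\tau]}\Phi(\tau,\lambda)\dx\nu=0$.

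Let $a'\le\lambda\le\tau<b'$ and $\varepsilon=\sqrt{1-r^2}$. The integration extends over the lens $|\zeta_2|\le\sqrt{1-\zeta_1^2}-r$. We parametrize it by $z\in[-1,1]^2$ through
\[
\zeta=(\varepsilon z_1,\ \varepsilon^2w\,z_2),\qquad w=\frac{1-z_1^2}{\sqrt{1-\varepsilon^2z_1^2}+\sqrt{1-\varepsilon^2}} .
\]
If $b'$ is close enough to $a'$, the points $\zeta\pm re_2$ avoid the central stop and thus lie in $A$. We get $\Phi=\lambda^{-2}\varepsilon^3\psi_\lambda(\varepsilon)$ with
\[
\psi_\lambda(\varepsilon)=\int_{[-1,1]^2}w\;W\big(\zeta-\sqrt{1-\varepsilon^2}\,e_2\big)\,\overline{W\big(\zeta+\sqrt{1-\varepsilon^2}\,e_2\big)}\,\dx z .
\]
By (R1), $\psi_\lambda$ is smooth on a fixed interval around $\varepsilon=0$, with all derivatives bounded uniformly in $\lambda$. The substitution $z_1\mapsto-z_1$ shows that it is even. Its derivative with respect to $\varepsilon^2$ is $\frac12\int_0^1\psi_\lambda''(\theta\varepsilon)\dx\theta$, which is again smooth and even. By iteration, $\psi_\lambda$ is a smooth function of $\varepsilon^2=(\tau-\lambda)(\tau+\lambda)/\tau^2$, with uniform bounds. Therefore $\Phi(\tau,\lambda)=(\tau-\lambda)^{3/2}h(\tau,\lambda)$, where all $\tau$-derivatives of $h$ are bounded and
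\[
h(\lambda,\lambda)(\xi)=\frac4{3\lambda^2}\Big(\frac2\lambda\Big)^{3/2}p_\lambda(-e_2)\,\overline{p_\lambda(e_2)}\;\hat q_\lambda\Big(\frac{\xi+e_2}\lambda\Big)\,\overline{\hat q_\lambda\Big(\frac{\xi-e_2}\lambda\Big)} .
\]

Suppose that $\|h(\lambda_j,\lambda_j)\|\to0$ along a sequence. By Montel's theorem we may assume that $\lambda_j\to\lambda_*$ and that $\hat q_{\lambda_j}$ converges locally uniformly to an entire function $F$. By (R3), $F\neq0$. By (R2), $F((\xi+e_2)/\lambda_*)F((\xi-e_2)/\lambda_*)=0$ on $\D$, which is impossible. Hence $\inf_\lambda\|h(\lambda,\lambda)\|>0$. Corollary~\ref{cor:abel} gives $\nu=0$ on $[a',b')$, contrary to the choice of $a'$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $X$ be admissible and let $Y\subset\R^2$ be any open set that meets $\partial\D$. Two regular configurations with the same data on $X\times Y$ are equivalent.
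\end{theorem}

Thus the data determine the power spectrum and, at $\sigma$-almost every wavelength, the object and the window, up to a joint translation and a constant factor of the window.

\begin{proof}
Lemma~\ref{lem:split} applies, since the pupils vanish on $Y\setminus\D$. After a rotation we may assume that $\eta_0=-e_2\in Y$.

\emph{Step 1. Normalization.} We pass to equivalent configurations in which
\begin{equation}\label{eq:gauge}
p_\lambda(\eta_0)=\tilde p_\lambda(\eta_0)=1,\qquad\im\nabla p_\lambda(\eta_0)=\im\nabla\tilde p_\lambda(\eta_0)=0 .
\end{equation}
This is achieved by $t_\lambda=\frac\lambda{2\pi}\im(\nabla p_\lambda/p_\lambda)(\eta_0)$ and a suitable $c_\lambda$, and likewise for $\tilde p_\lambda$. By (R1) and (R2), the functions $t_\lambda$, $c_\lambda$ and $1/c_\lambda$ are bounded, so the new configurations are regular. Let $\omega=\sigma+\tilde\sigma$, and write $\dx\sigma=\rho\,\dx\omega$ and $\dx\tilde\sigma=\tilde\rho\,\dx\omega$ with $\rho+\tilde\rho=1$. Let $Q_\lambda$ and $\tilde Q_\lambda$ be the Fourier transforms of $\rho(\lambda)q_\lambda$ and $\tilde\rho(\lambda)\tilde q_\lambda$.

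\emph{Step 2. A Volterra equation.} Parametrize the rim near $\eta_0$ by $\eta(s)=(s,-\sqrt{1-s^2})$. Choose a small ball $U\subset\R^3$ around the origin such that $\eta(s)+tu\in Y$ and $|\eta(s)+tu|>r_0$ whenever $(s,u)\in U$ and $0\le t\le b$. If $\ell(s,u)=-2\eta(s)\cdot u/|u|^2$ is positive, then $\eta(s)+tu\in\D$ exactly for $0\le t\le\ell(s,u)$. For $a<\tau<b$ let
\[
\Omega_\tau=\{(s,u)\in U:\ u\neq0,\ \tau<\ell(s,u)<\tau+a\}.
\]
This set is open. Its closure contains the origin, as one sees by taking $s=0$ and $u\to0$ along the circle $2u_2=(\tau+a/2)|u|^2$.

Let $(s,u)\in\Omega_\tau$ and $\xi=\eta(s)+\tau u$. Then $\xi+\lambda u\notin\D$ for all $\lambda\ge a$, so the second term in \eqref{eq:linear} vanishes. Moreover, $\xi-\lambda u$ lies in $A$ for $\lambda\le\tau$ and outside $\D$ for $\lambda>\tau$. Since $u$ is transversal to the rim, the map $(\tau,s,u)\mapsto(u,\xi)$ is a local diffeomorphism, and preimages of null sets are null. Hence \eqref{eq:linear} and \eqref{eq:B} give, for a.e.\ $\tau$,
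\begin{equation}\label{eq:nonlinear}
\int_{[a,\tau]}\big[Q_\lambda(u)\,\Pi_{\tau,\lambda}(s,u)-\tilde Q_\lambda(u)\,\tilde\Pi_{\tau,\lambda}(s,u)\big]\,\dx\omega(\lambda)=0\quad\text{a.e. on }\Omega_\tau,
\end{equation}
where
\[
\Pi_{\tau,\lambda}(s,u)=p_\lambda\big(\eta(s)+(\tau-\lambda)u\big)\,\overline{p_\lambda\big(\eta(s)+\tau u\big)} .
\]
By (R1), every derivative of the integrand in $(s,u)$ is bounded on $\Omega_\tau$, uniformly in $\lambda$. So \eqref{eq:nonlinear} holds on all of $\Omega_\tau$. We may differentiate it any number of times and let $(s,u)\to0$ within $\Omega_\tau$, using dominated convergence. Let $k_n(\tau,\lambda)$ be the part of weight $n$ in the Taylor series of the integrand at $(s,u)=0$. We obtain
\begin{equation}\label{eq:graded}
\int_{[a,\tau]}k_n(\tau,\lambda)\,\dx\omega(\lambda)=0\quad\text{for all $n\ge0$ and a.e. }\tau .
\end{equation}
Each $k_n$ is a kernel with values in a finite-dimensional space, and is polynomial in $\tau$.

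\emph{Step 3. Induction on the weight.} Let $Q_{\lambda,j}(u)$ and $p_{\lambda,j}(v)$ be the parts of weight $j$ in the Taylor series of $Q_\lambda(u)$ and $p_\lambda(\eta_0+v)$. Let $m=m(\lambda)$ be the least $j$ with $Q_{\lambda,j}\neq0$, and $m=\infty$ if $Q_\lambda=0$. We show for every $n\ge0$ that, for $\omega$-a.e.\ $\lambda$,
\begin{equation}\label{eq:induction}
Q_{\lambda,j}=\tilde Q_{\lambda,j}\ \text{ for }j<n,\qquad p_{\lambda,j}=\tilde p_{\lambda,j}\ \text{ for }j<n-m(\lambda).
\end{equation}
For $n=0$ there is nothing to prove. Assume \eqref{eq:induction} for some $n$, put $r=Q_{\lambda,n}-\tilde Q_{\lambda,n}$, and write the integrand of \eqref{eq:nonlinear} as
\[
(Q_\lambda-\tilde Q_\lambda)\,\tilde\Pi_{\tau,\lambda}+Q_\lambda\,(\Pi_{\tau,\lambda}-\tilde\Pi_{\tau,\lambda}).
\]
By \eqref{eq:gauge}, both $\Pi$ and $\tilde\Pi$ have constant term one. So the first summand contributes $r(u)$ to $k_n$. If $m\ge n$, the second summand contains only weights larger than $n$, and $k_n=r$ does not depend on $\tau$.

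If $m<n$, put $d=p_{\lambda,n-m}-\tilde p_{\lambda,n-m}$. By \eqref{eq:gauge}, $\im\nabla d(0)=0$. We have $\eta(s)=\eta_0+\gamma(s)+O(s^4)e_2$. The substitution $v=\gamma(s)+tu$ preserves weights, and the term $O(s^4)e_2$ only produces higher ones. Hence $\Pi-\tilde\Pi$ has no terms of weight below $n-m$, and its part of weight $n-m$ is
\[
d(\gamma(s)+(\tau-\lambda)u)+\bar d(\gamma(s)+\tau u).
\]
Thus $k_n$ is exactly the polynomial \eqref{eq:kernel} with $Q=Q_{\lambda,m}$.

In both cases, $\|\partial_\tau k_n(\tau,\lambda)\|\le C\|k_n(\lambda,\lambda)\|$ with the constant of Lemma~\ref{lem:poly}, which does not depend on $\lambda$. Lemma~\ref{lem:volterra} and \eqref{eq:graded} give $k_n(\lambda,\lambda)=0$ for $\omega$-a.e.\ $\lambda$. If $m\ge n$, this says $r=0$. If $m<n$, Lemma~\ref{lem:poly} gives $r=0$ and $d=0$. Together with $p_{\lambda,0}=\tilde p_{\lambda,0}$, this is \eqref{eq:induction} for $n+1$.

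Since $Q_\lambda$ and $\tilde Q_\lambda$ are entire, we conclude that $\rho(\lambda)q_\lambda=\tilde\rho(\lambda)\tilde q_\lambda$ for $\omega$-a.e.\ $\lambda$. Both contrasts are non-zero and $\rho+\tilde\rho=1$. So $\rho,\tilde\rho>0$ and $m(\lambda)<\infty$ almost everywhere. By \eqref{eq:induction}, $p_\lambda$ and $\tilde p_\lambda$ then have the same Taylor series at $\eta_0$. They coincide on $A$, whose interior is connected. With $\alpha_\lambda=\rho(\lambda)/\tilde\rho(\lambda)$, we have shown that
\[
\tilde P_\lambda=P_\lambda,\qquad\tilde q_\lambda=\alpha_\lambda q_\lambda\quad\text{for $\omega$-a.e. }\lambda,\qquad\dx\tilde\sigma=\alpha_\lambda^{-1}\dx\sigma .
\]

\emph{Step 4. The spectrum.} The function $\alpha_\lambda$ is bounded, by (R3) and the uniform bound on $\|\tilde q_\lambda\|_1$. Since $\tilde S_\lambda=\alpha_\lambda S_\lambda$, the identity $I_2=\tilde I_2$ reads
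\[
\int|S_\lambda|^2\,(\alpha_\lambda-1)\,\dx\sigma(\lambda)=0 .
\]
By Lemma~\ref{lem:dark}, $\alpha_\lambda=1$ almost everywhere. So the normalized configurations coincide, and the original ones are equivalent.
\end{proof}

\begin{remark}
Up to the identity $\rho q_\lambda=\tilde\rho\tilde q_\lambda$, the proof uses (R1) and (R2) only near $\eta_0$, with smoothness in place of analyticity. Hence, if the spectrum $|P_\lambda(\eta_0)|^2\dx\sigma$ at this one point is known, the objects are determined up to translations even when the unknown pupils are arbitrarily rough in the rest of $\D$.
\end{remark}

\section{Examples of Non-Uniqueness}\label{sec:Ex}

One might expect a common generalization of Theorems~\ref{thm:lines} and~\ref{thm:main} to all spectra and all pupils. We show that there is none. Let $\mathcal P$ be the set of non-zero $\phi\in C_c^\infty(\operatorname{int}\D)$ with $\|\phi\|_\infty\le1$. Let $\mathcal Q$ be the set of $q\in C_c^\infty(\operatorname{int}\D)$ with $\|q\|_\infty\le5$ and $|\hat q(0)|\ge1/2$.

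\begin{theorem}\label{thm:counter}
For every non-empty open interval $\Lambda\subset(a,b)$ there are two configurations with $I=\tilde I\not\equiv0$ on $\R^4$, whose spectra are carried by disjoint countable subsets of $\Lambda$. All their pupils lie in $\mathcal P$ and all their contrasts in $\mathcal Q$, so that (R3) holds.
\end{theorem}

We write $I[\lambda,q,P]$ and $I_j[\lambda,q,P]$ for the measurements of a single line of weight one. If $q\in\mathcal Q$ and $P\in\mathcal P$, we call $I[\lambda,q,P]$ an \emph{atom} at $\lambda$. Atoms are uniformly bounded functions. The next lemma moves an atom to a nearby wavelength.

\begin{lemma}\label{lem:move}
Let $I[\lambda,q,P]$ be an atom. For all $\mu<\lambda$ sufficiently close to $\lambda$, the difference $I[\lambda,q,P]-I[\mu,q,P]$ is a series of atoms at $\mu$ with real coefficients of $\ell^1$-norm at most $1/2$.
\end{lemma}
\begin{proof}
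We start with two expansions. Let $K\subset\operatorname{int}\D$ be a closed disc that contains the supports of $q$ and $P$. Every smooth function $M$ supported in $K\times K$ can be written as
\begin{equation}\label{eq:tensor}
M=\sum_jc_j\,\phi_j\otimes\bar\phi_j,\qquad\phi_j\in\mathcal P,\quad\sum_j|c_j|\le C\|M\|_{C^5}.
\end{equation}
To see this, expand $M$ in a Fourier series on $[-1,1]^4$ and multiply by $\chi\otimes\bar\chi$, where $\chi\in\mathcal P$ equals one on $K$. Then use the identity $\phi\otimes\bar\psi=\sum_{n=0}^3i^n\theta_n\otimes\bar\theta_n$ with $\theta_n=(\phi+i^n\psi)/2$, and drop zero terms. If $M$ is Hermitian, the $c_j$ may be replaced by their real parts.

Next, fix $q_0\in\mathcal P$ with $\hat q_0(0)=2$, and let $\phi,\psi\in\mathcal P$. Then $I[\mu,t\phi+t'q_0,\psi]$ is a quadratic polynomial in $(t,t')\in\R^2$. Its coefficients of $t$ and $t^2$ are $I_1[\mu,\phi,\psi]$ and $I_2[\mu,\phi,\psi]$. Its nine values at $t\in\{-1,0,1\}$, $t'\in\{2,3,4\}$ are atoms, because $4-\pi>1/2$. By interpolation, $I_1[\mu,\phi,\psi]$ and $I_2[\mu,\phi,\psi]$ are combinations of nine atoms with universal real coefficients. So it suffices to expand the difference in these two types of functions, with real coefficients whose $\ell^1$-norm tends to zero as $\kappa=\lambda/\mu\downarrow1$.

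The term $I_0$ does not depend on the wavelength. For the other terms define, with $\phi\in\{q,P\}$,
\[
\Gamma(\zeta,\xi)=P(\xi-\kappa(\xi-\zeta))\overline{P(\xi)},\qquad M_\phi\big(y+\tfrac t2,y-\tfrac t2\big)=\phi\big(y+\tfrac{\kappa t}2\big)\overline{\phi\big(y-\tfrac{\kappa t}2\big)}.
\]
Since $\kappa\ge1$ and $K$ is convex, these functions are supported in $K\times K$. As $\kappa\downarrow1$, they converge in $C^5$ to $P\otimes\bar P$ and $\phi\otimes\bar\phi$. Moreover, $M_\phi$ is Hermitian.

The function \eqref{eq:B} belonging to $I[\lambda,q,P]$ equals $\hat q(u)\Gamma(\xi-\mu u,\xi)$. Applying \eqref{eq:tensor} to $\Gamma-P\otimes\bar P$, we get
\[
I_1[\lambda,q,P]-I_1[\mu,q,P]=\sum_j5|c_j|\;I_1\Big[\mu,\frac{c_j\,q}{5|c_j|},\phi_j\Big],
\]
which has the required form. For $I_2$ consider the bilinear map
\[
T_\mu(M,M')=\frac1{\mu^{4}}\int_{\R^8}M\big(y+\tfrac t2,y-\tfrac t2\big)M'\big(\zeta+\tfrac v2,\zeta-\tfrac v2\big)\,\e^{\frac{2\pi i}\mu[t\cdot(\zeta-\xi)+v\cdot(y-x)]}\,\dx(y,t,\zeta,v).
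\]
By \eqref{eq:fg} and \eqref{eq:S2}, $I_2[\mu,\phi,\psi]=T_\mu(\phi\otimes\bar\phi,\psi\otimes\bar\psi)$. Dilating $t$ and $v$ by $\kappa$ shows that $I_2[\lambda,q,P]=T_\mu(M_q,M_P)$. We apply \eqref{eq:tensor}, with real coefficients, to $M_q-q\otimes\bar q$ and $M_P-P\otimes\bar P$. Since $q/5\in\mathcal P$, bilinearity gives the required expansion of $I_2[\lambda,q,P]-I_2[\mu,q,P]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Start with any atom at some $\lambda_0\in\Lambda$. Lemma~\ref{lem:move} writes it as one moved atom plus a series of further atoms, which we call its children. Apply the lemma to each child, to each of their children, and so on. The resulting tree is countable, and we process its nodes one at a time, with parents before children. At each node we choose $\mu\in\Lambda$ different from the finitely many wavelengths used before.

The coefficients of the $n$-th generation have total modulus at most $2^{-n}$. As atoms are uniformly bounded, the remainder tends to zero and only the moved atoms are left. We obtain
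\[
I[\lambda_0,q,P]=\sum_jc_j\,I[\mu_j,q_j,P_j],\qquad c_j\in\R,\quad\sum_j|c_j|\le2,
\]
where $\lambda_0,\mu_1,\mu_2,\dots$ are pairwise distinct. Moving the terms with $c_j<0$ to the left-hand side gives the two configurations.
\end{proof}

\section{Conclusion and Discussion}\label{sec:Con}

We have shown that, for a finite specimen and a hard-edged circular aperture with analytic aberrations, summing over the wavelengths creates no ambiguities beyond the trivial ones. This holds for every spectrum, even if it is unknown. Within the classes of Theorems~\ref{thm:lines}(b) and~\ref{thm:main}, every exact fit of noiseless data is therefore equivalent to the true configuration. In particular, this applies to every global minimizer of a continuous, unregularized version of the amplitude loss in \cite{Filbir}. By Theorem~\ref{thm:counter}, such a statement cannot follow from the redundancy of the data alone.

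The results have limits. The detector variable is continuous, and the windows are band-limited, so the discrete model with compactly supported windows used in the experiments of \cite{Filbir} is not covered. The blind theorems rely on analytic continuation and give no stability estimate. The estimate in Theorem~\ref{thm:nonblind} refers to errors in the jump $J$ and does not include the effect of a finite pixel size. Stability for the blind problem, and uniqueness for compactly supported windows with a continuous spectrum, remain open.

\end{document}
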